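# The Limits of Variance Reduction in Large Graph Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lu and Wang gave $\langle d\rangle^3/n$ as a bound on the variance of estimating the average degree $\langle d\rangle$ from the $n$ endpoints of random edges. They observed that random walks fall behind when the conductance is small. This paper determines how far adaptive samplers can improve on these methods in the worst case. The results are asymptotic: the conductance or eigenvalue bound is fixed, $\langle d\rangle$ is large, the sample is much larger than $\langle d\rangle$, and the graph may be arbitrarily larger than the sample. First, consider graphs of conductance at least $\Phi$, where $1/\Phi\ge3$ is an odd integer. With one random edge as seed and $t$ expected crawl steps, the minimax mean squared error is $(1+o(1))(1+\Phi)^2\langle d\rangle^3/(4\Phi^2t)$. Free uniform restarts do not lower it. A new sampler attains it, while the asymptotic variance of the simple random walk can be nearly twice as large. Second, consider graphs with second eigenvalue at most $\lambda\in(0,1)$. With $n$ edge endpoints and $t=\Omega(n)$ crawl steps, the minimax error is $(1+o(1))\langle d\rangle^3/(n+(1-\lambda^2)t)$.

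*Keywords:* Graph sampling, Average degree, Random walk, Conductance, Capacity, Minimax lower bound.

## 1. Introduction

A large network is usually studied through a small sample. The sample may consist of random nodes (RN), of the endpoints of random edges (RE), or of nodes reached by following links, as in a random walk (RW). Lu and Wang [15] compared these methods for estimating the average degree. They derived the bound $\langle d\rangle^3/n$ for the variance of the harmonic mean under RE sampling, whereas RN sampling has no bound in terms of $\langle d\rangle$ alone. In their experiments RW was far worse than RE on graphs of small conductance, and they suggested uniform restarts as a remedy.

This comparison concerns three particular procedures. A sampler could also branch, return to earlier nodes, mix the three kinds of access, and use any estimator. It is therefore unclear whether the loss at small conductance belongs to the random walk or to the problem. The best crawling lower bound that we know, due to Chierichetti and Haddadan [6], is for constant accuracy and gives only order $\langle d\rangle/\Phi$ steps in terms of the conductance $\Phi$. The guarantee for the random walk has order $\langle d\rangle/\Phi^2$.

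This paper shows that the quadratic loss belongs to the problem, and finds its constant. Put

$$\kappa=\Big(\frac{2\Phi}{1+\Phi}\Big)^2\ \text{ for conductance at least }\Phi,\qquad \kappa=1-\lambda^2\ \text{ for second eigenvalue at most }\lambda. \tag{1}$$

Suppose that a sampler has $n$ RE nodes, $t=\Omega(n)$ expected crawl steps, and free RN samples. Let $\Phi$ or $\lambda$ be fixed, let $1\ll\langle d\rangle\ll n+t$, and let the graph be arbitrarily large compared with the sample. We prove that, up to factors $1+o(1)$, the best worst-case mean squared error (MSE) lies between

$$\frac{\langle d\rangle^3}{(\sqrt n+\sqrt{\kappa t})^2}\qquad\text{and}\qquad\frac{\langle d\rangle^3}{n+\kappa t}$$

for the conductance class with $1/\Phi=3,5,7,\dots$. The two expressions differ by at most a factor of two, and they agree when either resource dominates. Other values of $\Phi\le1/3$ are covered up to a factor $1+O(\Phi)$. For the eigenvalue class, the second expression is exact.

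The main idea is that the value of crawling is an electrical capacity. Capacity measures how often a walk comes upon a new group of low-degree nodes. We show that a sampler can remove almost all the noise except that of these encounters. We then construct graphs on which no strategy makes the encounters more frequent.

Section 2 gives the model and earlier work. Section 3 constructs the sampler. Section 4 proves the lower bound and compares the sampling methods.

## 2. Background and Related Work

### 2.1. RN, RE, and Adaptive Sampling

All graphs are simple and connected. Table 1 lists the notation. We write $\mathcal G$ for one of two classes: the graphs with $\Phi(G)\ge\Phi$, where $0<\Phi\le1/3$, or the graphs with $\lambda(G)\le\lambda$, where $0<\lambda<1$. Its constant $\kappa$ is given by Eq. 1.

Table 1: Notation

| Notation | Meaning |
|---|---|
| $N$, $d_v$ | number of nodes, degree of $v$ |
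| $\mathrm{vol}(S)$, $\tau$ | $\sum_{v\in S}d_v$, and $\mathrm{vol}(V)$ |
| $\langle d\rangle$, $p$ | average degree $\tau/N$, and its reciprocal |
| $\pi$, $P$ | stationary law $\pi(v)=d_v/\tau$, and transition matrix of the RW |
| $\partial S$ | edges with exactly one endpoint in $S$ |
| $\Phi(G)$ | minimum of $\lvert\partial S\rvert/\mathrm{vol}(S)$ over $0<\mathrm{vol}(S)\le\tau/2$ |
| $\lambda(G)$ | second largest eigenvalue of $P$ |
| $\mathcal E(g)$ | $\sum_{uv\in E}(g(u)-g(v))^2$ |

A sampler may know $N$. Visiting a node reveals its label and the set of labels of its neighbours. The sampler chooses adaptively among three operations:

- **RN:** visit a uniformly random node.
- **RE:** visit both endpoints of a uniformly random edge.
- **Crawl step:** visit any chosen neighbour of any node visited so far.

For even $n\ge2$, an *$(n,t)$-sampler* draws at most $n/2$ edges and makes at most $t$ crawl steps in expectation. RN operations are free. The total number of operations must have a finite cap, which may be arbitrarily large but does not depend on the graph. This expresses that the graph can be much larger than the sample.

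An example shows that even the constant in $\langle d\rangle^3/n$ needs care. The derivation in [15] is a first-order approximation that treats the $n$ nodes as independent, but the two endpoints of an edge are dependent. Attach equally many two-edge paths to each node of a clique, and let the clique grow with $\langle d\rangle$ tending to a limit. The average reciprocal degree of the endpoints of a random edge is then, in the limit, $3/4$ with probability $p$, $1/4$ with probability $p$, and $0$ otherwise. The harmonic mean therefore has asymptotic variance

$$\frac{2\langle d\rangle^4}{n}\Big(\frac{5p}{8}-p^2\Big)=\frac{\frac54\langle d\rangle^3-2\langle d\rangle^2}{n}.$$

This exceeds $\langle d\rangle^3/n$ when $\langle d\rangle>8$. Our sampler restores the constant $1$ using a small proportion of crawl steps.

### 2.2. Earlier Work

Dasgupta et al. [7] studied average degree estimation by random walks. Beretta and Tětek [4] proved that $O(\langle d\rangle/\varepsilon^2)$ degree-proportional samples give relative error $\varepsilon$ with constant probability. Kanade et al. [13] proved an $\Omega(\langle d\rangle)$ bound for the related problem of estimating $N$. Beretta et al. [3] and Chanda [5] obtained nearly tight query bounds with RN, RE and neighbourhood queries, in terms of $N$ and the arboricity. These bounds do not involve conductance or leading constants, and their basic hard instances are disjoint unions of cliques.

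The closest work is that of Chierichetti and Haddadan [6]. They showed that a crawler starting from one seed needs $\Omega(t_{\rm mix}\langle d\rangle)$ queries for a constant-factor estimate. Their graphs carry pendant stars with $\Theta(t_{\rm mix})$ nodes, so on those graphs the bound is $O(\langle d\rangle/\Phi)$. We borrow the pendant stars. We place them behind geometrically growing layers, the familiar near-extremal structure for Cheeger's inequality. This yields the factor $1/\Phi^2$, the dependence on accuracy, and the leading constant, even with free RN samples.

Non-backtracking [14] and self-repellent [9] walks reduce the asymptotic variance of RW sampling. The large gains in [9] are obtained as the walk length tends to infinity on a fixed graph, which is a different regime from ours.

Several ideas in Section 3 come from elsewhere. Deriving capacity bounds from isoperimetry goes back to Maz'ya [16]; see [12] for isocapacitary constants on graphs. Counting clumps of rare visits follows Aldous [1]. Averaging an estimator over a Markov chain of samples appears in Thompson's adaptive web sampling [18], and regrowing a path from one of its points resembles transition path sampling [8]. Our contribution there is a variance bound with the optimal constant, uniform over the class.

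## 3. Variance Reduction by Regrowing Blocks

We derive the upper bound in three steps. First, a short walk meets a small set $B$ at a rate of at least about $\kappa|B|/\tau$. Second, a resampling procedure turns this rate into a bound on the second moment. Third, we combine the resampled walks into one estimator.

### 3.1. The Capacity of a Small Set

If $B\ne V$, then at least $|B|$ edges have an endpoint in $B$. To see this, root a spanning tree outside $B$ and take the edge from each node of $B$ to its parent.

**Lemma 1.** *Let $g:V\to[0,1]$ equal $1$ on $B$, and let $\pi(\operatorname{supp}g)\le\eta\le1/2$.*

*(a) If $\Phi(G)\ge\Phi$, then $\mathcal E(g)\ge(2\Phi/(1+\Phi))^2|B|$.*

*(b) If $\lambda(G)\le\lambda$ and $\ell=\lambda+\eta<1$, then $\mathcal E(g)\ge(1-\ell^2)|B|$.*

*Proof.* (a) Put $b=(1+\Phi)/(1-\Phi)$ and $\alpha=1-1/b=2\Phi/(1+\Phi)$. Let $S\subseteq\operatorname{supp}g$ contain $e(S)$ edges. The conductance bound $|\partial S|\ge\Phi(2e(S)+|\partial S|)$ is equivalent to
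$$e(S)+|\partial S|\ge b\,e(S).$$
Define $\psi(x)=\alpha\min(x^2,1/b)$. Apply the inequality to $S=\{\psi(g)>z\}$ and integrate over $z>0$. Writing $x_e\ge y_e$ for the values of $g$ at the ends of $e$, we get

$$\sum_{e\in E}\big[\psi(x_e)-b\psi(y_e)\big]\ge0. \tag{2}$$

We also have the identity

$$(x-y)^2-\alpha(x^2-by^2)=(x-by)^2/b\ge0. \tag{3}$$

Truncating $x$ and $y$ at $b^{-1/2}$ does not increase their distance. Hence $(x-y)^2\ge\psi(x)-b\psi(y)$.

When $x=1$ there is additional slack. We have $(1-y)^2+b\psi(y)\ge\alpha$, by Eq. 3 if $y^2\le1/b$, and because $b\psi(y)=\alpha$ otherwise. Since $\alpha-\psi(1)=\alpha^2$,
$$(1-y)^2\ge\psi(1)-b\psi(y)+\alpha^2.$$
At least $|B|$ edges have $x_e=1$. Summing over all edges and using Eq. 2 proves (a).

(b) Let $\varphi$ be supported in $\operatorname{supp}g$. By Cauchy–Schwarz, $(\mathbb E_\pi\varphi)^2\le\eta\,\mathbb E_\pi\varphi^2$. Therefore $\langle\varphi,P\varphi\rangle_\pi\le\ell\,\mathbb E_\pi\varphi^2$, that is,

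$$\sum_{uv\in E}\Big[\varphi(u)^2+\varphi(v)^2-\frac2\ell\varphi(u)\varphi(v)\Big]\ge0. \tag{4}$$

In each component of the subgraph induced by $B$, choose a root that has a neighbour outside $B$. No two roots are adjacent. Set $\varphi=\ell$ at the roots and $\varphi=g$ elsewhere. There are three kinds of terms in Eq. 4.

- An edge from a root to a node with $g=y$ contributes $(1-y)^2-(1-\ell^2)$.
- An edge between two non-roots of $B$ contributes $2-2/\ell\le-(1-\ell^2)$.
- Any other edge $uv$ contributes at most $(g(u)-g(v))^2$.

A component with $k$ nodes accounts for at least $k$ edges of the first two kinds: $k-1$ inside it, and one leaving its root. Thus $0\le\mathcal E(g)-(1-\ell^2)|B|$. ∎

A *block* of length $T$ is a stationary random walk $\omega=(\omega_1,\dots,\omega_T)$. A random edge, with its endpoints in random order, is a block of length two.

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is $\eta=\eta(\mathcal G,\varepsilon)>0$ such that, for $G\in\mathcal G$ and $T\pi(B)\le\eta^2$,*

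$$\Pr(\omega\text{ meets }B)\ge c|B|/\tau \tag{5}$$

*with $c=(1-\varepsilon)\kappa T$. For $T=2$, one may take $c=2$.*

*Proof.* The claim for $T=2$ is the edge count above. In general, let $q_j$ be the probability that a stationary walk $X_0,X_1,\dots$ first meets $B$ at time $j$. By reversibility, $q_j=\Pr(X_0\in B,\ X_1,\dots,X_j\notin B)$, which is nonincreasing in $j$. Hence $\Pr(\omega\text{ meets }B)\ge Tq_{2T-1}$.

Let $h(x)$ be the probability that a walk from $x$ meets $B$ by time $T-1$, and put $u=1-h$. By reversibility, $\langle u,u\rangle_\pi$ and $\langle u,Pu\rangle_\pi$ are the probabilities of avoiding $B$ up to times $2T-2$ and $2T-1$. Their difference gives $q_{2T-1}=\mathcal E(h)/\tau$.

Since $\mathbb E_\pi h\le T\pi(B)\le\eta^2$, the function $g=(h-\eta)_+/(1-\eta)$ has support of measure at most $\eta$. It equals $1$ on $B$, and $\mathcal E(h)\ge(1-\eta)^2\mathcal E(g)$. Apply Lemma 1 with $\eta$ small enough. ∎

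### 3.2. The Second Moment of a Regrown Block

The statistic $W(\omega)=T^{-1}\sum_i1/d_{\omega_i}$ lies in $[0,1]$ and has mean $p$. We reduce its variance with the following *move*.

> Pick a uniform position $i$ and let $v=\omega_i$. With probability $1-1/d_v$, keep the block. Otherwise pick a uniform position $j$, and replace the block by one that has $v$ at position $j$. Grow it by independent random walks of $j-1$ steps backward and $T-j$ steps forward from $v$.

Let $K$ be the transition operator of the move, and $\mu_v$ the law of a block regrown at $v$. Let $N_v(\omega)$ count the occurrences of $v$ in $\omega$. Reversibility of the walk gives

$$\frac{\mu_v(\omega)}{\tau}=\Pr(\omega)\frac{N_v(\omega)}{Td_v}. \tag{6}$$

The last fraction is the probability that the move regrows $\omega$ at $v$. Consequently
$$\Pr(\omega)K(\omega,\omega')=\frac1\tau\sum_v\mu_v(\omega)\mu_v(\omega')+\Pr(\omega)(1-W(\omega))\mathbf 1_{\omega=\omega'}.$$
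This matrix is symmetric and positive semidefinite. So $K$ preserves the law of a block and has its spectrum in $[0,1]$. With inner products taken under that law, every function $g$ of a block satisfies

$$\langle W,g\rangle=\frac1\tau\sum_v\mathbb E_{\mu_v}g,\qquad \langle g,(I-K)g\rangle=\frac1\tau\sum_v\operatorname{var}_{\mu_v}g. \tag{7}$$

Starting from a block, make $R-1$ moves, and let $Z$ be the average of the $R$ values of $W$. Then $0\le Z\le1$ and $\mathbb EZ=p$. Each move regrows with probability $\mathbb EW=p$, so the expected cost is at most $RTp$ crawl steps. This is small when $\langle d\rangle$ is large.

The chain $K$ may mix very slowly. The next lemma does not need it to mix.

**Lemma 3.** *Suppose that Eq. 5 holds for every subset $B$ of $A=\{v:d_v\le D\}$. Then*

$$\mathbb EZ^2\le p\Big(\frac1c+\frac1D+\frac1R+\frac{4TD}{c\sqrt R}\Big).$$

*Proof.* Fix $k\ge1$, and put $g=K^kW$ and $y_v=\mathbb E_{\mu_v}g$. Then $g\ge0$ and $\mathbb Eg=p$. Since $x^{2k}(1-x)\le1/k$ on $[0,1]$ and $\mathbb EW^2\le p$,

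$$\langle g,(I-K)g\rangle\le p/k. \tag{8}$$

We bound $\langle W,g\rangle=\tau^{-1}\sum_vy_v$. By Eq. 6, the nodes outside $A$ contribute at most $\mathbb Eg/D=p/D$. For the others, apply Eq. 5 to $B=\{v\in A:y_v>z\}$ and integrate over $z>0$. With empty maxima read as zero,
$$\frac c\tau\sum_{v\in A}y_v\le\mathbb E\max_{v\in\omega\cap A}y_v\le p+\mathbb E\max_{v\in\omega\cap A}|y_v-g(\omega)|.$$

A block meets $A$ with probability at most $T\pi(A)\le TDp$. For $v\in\omega\cap A$, Eq. 6 gives $\Pr(\omega)\le TD\mu_v(\omega)/\tau$. By Eqs. 7 and 8,
$$\mathbb E\sum_{v\in\omega\cap A}(y_v-g(\omega))^2\le TD\,\langle g,(I-K)g\rangle\le TDp/k.$$
Cauchy–Schwarz now bounds the last expected maximum by $TDp/\sqrt k$. Therefore
$$\langle W,K^kW\rangle\le p\Big(\frac1c+\frac1D+\frac{TD}{c\sqrt k}\Big).$$
Finally, $\mathbb EZ^2=R^{-2}\sum_{i,j}\langle W,K^{|i-j|}W\rangle$. The diagonal contributes at most $p/R$, and $\sum_{i\ne j}|i-j|^{-1/2}\le4R^{3/2}$. ∎

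Take $c$ from Lemma 2 and $D=T/\varepsilon$. The hypothesis of Lemma 3 then holds once $\langle d\rangle\ge TD/\eta^2$. Since $c\le T$, a large enough $R=R(\mathcal G,T,\varepsilon)$ gives

$$\mathbb E(cZ)^2\le(1+2\varepsilon)\,cp. \tag{9}$$

### 3.3. Variance of the Combined Estimator

Fix $\varepsilon<1/10$ and assume $t\ge\varepsilon n$. Choose $H$ so that $H$ steps of the lazy walk contract mean-zero functions in $L^2(\pi)$ by the factor $\rho=\varepsilon/2$. By Cheeger's inequality $1-\lambda(G)\ge\Phi(G)^2/2$ [17], $H$ depends only on $\mathcal G$ and $\varepsilon$. Put $T=\lceil H/\varepsilon\rceil$. The sampler is as follows.

1. From a random endpoint of the first edge, walk through $k=\lfloor(1-4\varepsilon)t/T\rfloor$ blocks of length $T$, separated by $H$ lazy steps. Give each block the weight $c_i=(1-\varepsilon)\kappa T$.
2. Treat the other $n/2-1$ edges as blocks of length two, with weight $c_i=2$.
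3. Compute $Z_i$ for each block, using fresh randomness and an $R$ for which Eq. 9 holds at both lengths.
4. With $M=\sum_ic_i$ and $Y=\sum_ic_iZ_i$, output $\widehat{\langle d\rangle}=M/\max(Y,1)$.

Assume $C_0\le\langle d\rangle\le(n+t)/C_0$, with $C_0=C_0(\mathcal G,\varepsilon)$ large. Then $Rp\le\varepsilon^2$, and the expected number of crawl steps is at most $k(T+H+RTp)+nRp\le t$. Also $M\ge(1-O(\varepsilon))(n+\kappa t)$. The mean $m=\mathbb EY=Mp$ can be made as large as we wish by increasing $C_0$.

The walk blocks, each with its auxiliary randomness, form a stationary Markov chain. Its transition operator $Q$ satisfies $\|Q-\Pi\|\le\rho$, where $\Pi$ projects onto the constants. So the correlation of $Z_i$ and $Z_j$ is at most $\rho^{|i-j|}$. The edge blocks are independent of each other and of the walk. By Eq. 9,

$$\operatorname{var}Y\le(1+O(\varepsilon))\,m. \tag{10}$$

To take the reciprocal we need a lower tail bound, for which we use a standard decomposition for expander walks [19]. Write $Q=(1-\rho)\Pi+\rho Q'$ with $\|Q'\|\le1$. Let $u=\varepsilon/T$ and $F=e^{-ucZ}$, regarded also as a multiplication operator. Both $\|\sqrt F Q\sqrt F\|$ and $\mathbb EF$ are at most $1-(1-\rho)\mathbb E(1-F)$. For the walk blocks this gives
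$$\mathbb E\prod_{i=1}^kF_i=\big\langle\sqrt F,(\sqrt FQ\sqrt F)^{k-1}\sqrt F\big\rangle\le e^{-k(1-\rho)\mathbb E(1-F)}.$$
The corresponding bound for the edge blocks follows from independence. Since $ucZ\le\varepsilon$, we have $1-F\ge(1-\varepsilon/2)ucZ$. Hence $\mathbb Ee^{-uY}\le e^{-(1-\varepsilon)um}$, and

$$\Pr\big(Y<(1-2\varepsilon)m\big)\le e^{-\varepsilon^2m/T}. \tag{11}$$

On the event in Eq. 11, the error is at most $M=m\langle d\rangle$. Off it, the error is at most $\langle d\rangle|Y-m|/((1-2\varepsilon)m)$. For large $m$, Eqs. 10 and 11 give
$$\mathrm{MSE}\le\langle d\rangle^2\Big(\frac{1+O(\varepsilon)}{m}+m^2e^{-\varepsilon^2m/T}\Big)\le(1+O(\varepsilon))\frac{\langle d\rangle^3}{M}.$$
After rescaling $\varepsilon$, we have proved the following.

**Theorem 1.** *For either class $\mathcal G$ and every $\varepsilon\in(0,1)$ there is $C_0$ with the following property. For $t\ge\varepsilon n$ there is a sampler, depending only on $\mathcal G,\varepsilon,n,t$, that on every $G\in\mathcal G$ with $C_0\le\langle d\rangle\le(n+t)/C_0$ keeps the budget $(n,t)$ and has*

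$$\mathrm{MSE}\le(1+\varepsilon)\frac{\langle d\rangle^3}{n+\kappa t}.$$

The sampler uses no RN operations and does not know $N$ or $\langle d\rangle$. Apart from the random edges, it needs only degrees and random neighbours.

## 4. The Lower Bound for Adaptive Sampling

We construct graphs in which almost all nodes lie in small stars, at the far end of a corridor of nodes that all have the same large degree. We replace the graph by a random forest, count how often a sampler reaches the far end, and convert that count into Fisher information.

### 4.1. The Hard Graphs

A *design* consists of a star size $s\ge1$, a length $L\ge1$, and rational weights $w_0=1/s,w_1,\dots,w_{L-1}$. Its capacity is $\Gamma=(\sum_i1/w_i)^{-1}$. We use two designs.

- **Conductance design.** Here $\Phi=1/(2s-1)$ with $s\ge2$, so $\kappa=1/s^2$. Put $b=s/(s-1)$ and $w_i=b^i/s$. Then $\Gamma=\kappa/(1-b^{-L})$.
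- **Eigenvalue design.** Take $s=1$, $L=2$ and $w_1=(1-q)/q$, for a rational $q\in(0,\lambda^2)$. Then $\Gamma=1-q$.

Fix rationals $\theta\in(0,1)$ and $\sigma>0$, with $\sigma$ small. The graph has levels $0,\dots,L$, and level $L$ is the *core*. There are $\sigma w_i\tau$ edges between levels $i$ and $i+1$. Levels $0,\dots,L-1$ are split into two copies, a *live* copy and a *decoy*, which are joined only through the core. They receive the fractions $\theta$ and $1-\theta$ of these edges.

Live level $0$ consists of stars with $s$ nodes. Each centre has one edge to level $1$. Every other node of the graph has degree $\Delta$, distributed as follows.

- A node of decoy level $0$ sends the fraction $1/(2s-1)$ of its edges to level $1$, and the rest into decoy level $0$.
- A node of level $i$, $0<i<L$, divides its edges between levels $i-1$ and $i+1$ in the ratio $w_{i-1}:w_i$.
- A core node sends the fractions $a\theta$ and $a(1-\theta)$ of its edges to the two copies of level $L-1$, and the rest into the core.

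Here $a=\sigma w_{L-1}/\pi_L$, where $\pi_L=1-O(\sigma)$ is the stationary measure of the core. Neither $a$ nor $\pi_L$ depends on $\theta$. There are $\sigma\theta\tau$ star nodes and at most $\tau/\Delta$ other nodes, so

$$\langle d\rangle\to\frac1{\sigma\theta}\quad\text{as }\Delta\to\infty. \tag{12}$$

Take $\Delta$, and then $N$, large and sufficiently divisible. Choose each regular or biregular piece uniformly and independently. By Friedman's theorem [10], a random $k$-regular graph with fixed $k\ge3$ has second adjacency eigenvalue at most $2\sqrt{k-1}+o(1)$ with high probability. The standard configuration-model count [20] shows that the expected number of cycles of each fixed length stays bounded as $N\to\infty$. We may therefore fix graphs $G_\theta$ whose core has second adjacency eigenvalue at most $3\sqrt\Delta$, and which have $o(N)$ cycles of each fixed length.

**Lemma 4.** *If $\sigma$ is small enough in terms of $\mathcal G$ and the design, and $\Delta$ is large enough, then $G_\theta\in\mathcal G$.*

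*Proof.* In the conductance design, send flow $\Phi$ from each leaf to its centre, and flow $1$ along each edge from a level $i$ to level $i+1$. The net outflow of a centre is $1-(s-1)\Phi=s\Phi$. That of a decoy level-$0$ node is $\Delta/(2s-1)$, and that of an intermediate node is $\Delta(b-1)/(b+1)$. Thus every non-core node $v$ has net outflow $\Phi d_v$. Every core node absorbs $a\Delta$.

Let $\mathrm{vol}(S)\le\tau/2$, and let $S'$ be the part of $S$ in the core. No edge carries more than one unit. So at least $\Phi\,\mathrm{vol}(S\setminus S')-a\,\mathrm{vol}(S')$ edges of $\partial S$ are not internal to the core. By the eigenvalue bound, the number that are internal to the core is at least
$$\Big(1-a-\frac3{\sqrt\Delta}\Big)\Big(1-\frac1{2\pi_L}\Big)\mathrm{vol}(S')\ge\Big(\frac13+a\Big)\mathrm{vol}(S').$$
Adding the two bounds gives $|\partial S|\ge\Phi\,\mathrm{vol}(S)$.

In the eigenvalue design, split the symmetric normalized adjacency matrix into three parts. The core block has second eigenvalue at most $3/\sqrt\Delta$. By biregularity, the non-core block has norm $\sqrt q$, and the part joining the two blocks has norm $\sqrt{a(1-q)}$. Weyl's inequality gives $\lambda(G_\theta)\le\sqrt q+\sqrt a\le\lambda$. ∎

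### 4.2. From the Graph to a Random Forest

The *level chain* $\Lambda$ is the random walk on $\{0,\dots,L\}$ with
$$\Lambda(0,1)=1,\qquad\Lambda(L,L-1)=a,\qquad\Lambda(L,L)=1-a,$$
which moves from $0<i<L$ to $i-1$ or $i+1$ in the ratio $w_{i-1}:w_i$. It is reversible for the weights
$$r_0=w_0,\qquad r_i=w_{i-1}+w_i,\qquad r_L=\pi_L/\sigma.$$
The series law for electrical networks gives

$$r_0\,\Pr\nolimits_0(\text{reach }L\text{ before returning to }0)=\Gamma. \tag{13}$$

In the *forest experiment*, a strategy grows a forest whose vertices have levels. There are three operations.

- **RN** starts a new tree consisting of one vertex at level $0$.
- **RE** starts a new tree. With probability $\sigma r_i\Lambda(i,j)$ it is an edge with levels $(i,j)$. With the remaining probability $2\sigma(s-1)/s$ it is one vertex at level $0$, which represents an edge inside that level.
- **Extension** attaches a child to a chosen vertex, with its level drawn from $\Lambda$.

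Vertices created by RN or RE are *seeds*. A *cluster* is a connected component of the non-core vertices. Clusters containing an RN seed are marked live. Every other cluster is independently marked live with probability $\theta$, and decoy otherwise. A cluster is *discovered* once it contains a level-$0$ vertex. The strategy observes the forest, which vertices are at level $0$, and the marks of the discovered clusters.

Fix $\varepsilon<1/10$ and a large number $d$. Let $\Theta=[\varepsilon,\varepsilon+\varepsilon^2]$, and choose a rational $\sigma$ such that $d<1/(\sigma\theta)<(1+2\varepsilon)d$ for all $\theta\in\Theta$. Then $\sigma<1/(\varepsilon d)$, which is small when $d$ is large.

**Lemma 5.** *Suppose that a sampler keeps the budget $(n,t)$ and has MSE at most $V_0$ on all graphs of $\mathcal G$ with $d\le\langle d\rangle\le(1+2\varepsilon)d$. Then for each $\delta>0$ there is a strategy with boundedly many operations and at most $n/2$ RE operations that, for every $\theta\in\Theta$, makes at most $t+\delta$ extensions in expectation and estimates $1/(\sigma\theta)$ with MSE at most $V_0+\delta$.*

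*Proof.* Let $J$ be the sampler's cap on operations, and clip its output to $[d,2d]$. Fix a finite grid of rationals in $\Theta$. Use the same $\Delta$ and $N$ for all grid points. This is possible because the level sizes are rational fractions of $N$. Run the sampler on $G_\theta$ with uniformly permuted labels.

The strategy imitates this run, inventing fresh random labels as needed. It passes RN and RE operations to the experiment. It answers a crawl step to an unvisited node as follows.

- A step from a node outside level $0$ is an extension. The new node is reported as a star centre if it is live and at level $0$, and as a node of degree $\Delta$ otherwise.
- A whole star is represented by one forest vertex, and steps inside it are simulated directly. Crossing its outgoing edge, if that edge has not been used, is an extension.
- A step from decoy level $0$ stays in that level with the known probability $(2s-2)/(2s-1)$. The new node is then represented by the same forest vertex. Otherwise the step is an extension.

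This uses only what the strategy observes, and it does not depend on $\theta$.

To compare the two runs, draw all potential RN and RE samples in advance. With probability $1-o(1)$ as $N\to\infty$, their neighbourhoods of radius $J+1$ are disjoint trees. On that event, the random labels make any chosen unvisited neighbour uniform among the unvisited neighbours of its parent. Two discrepancies remain. Neighbours of a degree-$\Delta$ node are drawn without replacement, which costs $O(J/\Delta)$ in total variation per step. An RN sample misses the stars with probability at most $1/(\sigma\theta\Delta)$. Thus, at every grid point, the two runs are arbitrarily close in total variation when $\Delta$ and then $N$ are large.

The experiment depends on $\theta$ only through at most $J$ marks. Its laws at $\theta$ and $\theta'$ therefore differ by at most $J|\theta-\theta'|$, whatever the strategy. The output and the number of extensions are bounded. A fine enough grid, Lemma 4 and Eq. 12 give the claim. ∎

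### 4.3. The Number of Discoveries

Let $U$ be the number of discovered clusters that contain no RN seed. Put $\beta=b^{L-1}$ in the conductance design and $\beta=1$ in the eigenvalue design.

**Lemma 6.** *Let $\sigma$ be small enough in terms of the design and $\varepsilon$. Every strategy with boundedly many operations, at most $n/2$ RE operations and at most $t$ expected extensions satisfies*
$$\mathbb EU\le(1+\varepsilon)\,\sigma(\beta n+\Gamma t).$$

*Proof.* The bound is linear in the expected number of extensions, so we may fix the strategy's random bits. A *history* of length $j$ records the levels produced by the first $j$ operations and the marks revealed before operation $j$. Its probability is the product of the probabilities of these outcomes. We use one observation. If we *erase* an undiscovered cluster by moving all its vertices to the core, the strategy sees no difference and makes the same choices.

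*Eigenvalue design.* An RE operation makes a discovery with probability $2\sigma$. An extension of $v$ can make one only if $v$ is at level $1$ and all its $k\ge1$ existing neighbours are in the core. Erasing $\{v\}$ maps such histories injectively to histories in which the strategy also extends $v$ next. Whether or not $v$ is a seed, the ratio of the original probability to the new one is
$$\frac{a(1-q)^{k-1}}{(1-a)^k}\le\frac a{1-a},$$
provided $a\le q$. The child of $v$ is at level $0$ with probability $q$. So extensions make at most $tqa/(1-a)=t\sigma\Gamma/(\pi_L(1-a))$ discoveries in expectation, as required.

*Conductance design.* An RE operation produces a non-core vertex with probability
$$2\sigma\Big(\frac{s-1}s+\sum_iw_i\Big)=2\sigma b^{L-1}.$$
Clusters containing an RE seed thus contribute at most $\sigma\beta n$. It remains to count the seed-free clusters.

For a fixed forest $F$, a *shape* is a connected vertex set $S$ with levels $x_v<L$ assigned to its vertices. Its outside neighbours are assigned level $L$. Choose $v\in S$, direct all edges away from $v$, and define
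$$\nu_F(S)=r_{x_v}\prod_{(u,u'):\,u\in S}\Lambda(x_u,x_{u'}).$$
By reversibility, this does not depend on the choice of $v$. The definition has the following interpretation.

> (∗) On the shapes with $v\in S$ and $x_v=i$, the measure $\nu_F$ is $r_i$ times the law obtained by running $\Lambda$ outward from $v$, independently along the branches of $F$, and stopping each branch at the core.

Fix an integer $k_0\ge1$. A seed-free cluster *ripens* at the first operation after which it has a level-$0$ vertex or $k_0$ incident edges. Every discovered seed-free cluster ripens. At that moment it has $e(S)\le k_0$ incident edges. We use the same term for a shape, following the order in which the forest was built.

Take a history of length $j$ in which $S$ ripens at operation $j$, and erase $S$. Before that operation $S$ had no level-$0$ vertex. The result is therefore a valid history with the same forest $F_j$. Together with the shape $S$, it determines the original history. The first vertex of $S$ was entered from the core, and $r_{L-1}\Lambda(L-1,L)=r_La$. So the ratio of the original probability to the new one is $\nu_{F_j}(S)/(r_L(1-a)^{e(S)})$. Summing over histories, shapes and $j$ gives

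$$\mathbb E(\text{number of ripened clusters})\le\frac{\mathbb E\sum_j\nu_{F_j}(\text{seed-free shapes ripening at }j)}{r_L(1-a)^{k_0}}. \tag{14}$$

We bound the sum in Eq. 14 for any fixed sequence of forests that ends in $F$ and has $t'$ extensions.

Suppose first that a shape ripens because the new vertex $v$ has level $0$. Then $v$ is its only level-$0$ vertex. Since the shape is seed-free, the path from $v$ towards a seed reaches the core without returning to level $0$. By (∗) and Eq. 13, these shapes have total weight at most $\Gamma$ for each extension.

Suppose next that a shape ripens by having $k_0$ incident edges. By (∗), its weight in $F_j$ is the total weight of the shapes of $F$ that restrict to it. Each of those is seed-free, has at least $k_0$ incident edges, and ripens only once. Put $r=\sum_{i<L}r_i$. By (∗), the shapes incident with a given edge have total weight at most $2r$. Only the $t'$ extension edges can be incident with a seed-free shape. By Markov's inequality, this case contributes at most $2rt'/k_0$ over all $j$.

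The right side of Eq. 14 is therefore at most
$$\frac{\sigma t\,(\Gamma+2r/k_0)}{\pi_L(1-a)^{k_0}}.$$
Choose $k_0$ large and then $\sigma$ small. ∎

### 4.4. The Minimax Variance

Give the estimator all levels, the strategy's random bits, and the marks of the discovered clusters. Let $\xi_1,\dots,\xi_U$ indicate which of the clusters counted by $U$ are live. The likelihood is $\prod_{i\le U}\theta^{\xi_i}(1-\theta)^{1-\xi_i}$ times a factor that does not depend on $\theta$. Each mark is independent of everything recorded before it is revealed. The score is therefore a sum of martingale differences, and the Fisher information is
$$\mathcal I(\theta)=\frac{\mathbb E_\theta U}{\theta(1-\theta)}.$$
Put $M'=\beta n+\Gamma(t+1)$. For the strategy of Lemma 5 with $\delta\le1$, Lemma 6 gives $\mathcal I(\theta)\le(1+O(\varepsilon))M'/(\varepsilon^2d)$ on $\Theta$.

We use the van Trees inequality [11]. For a smooth prior density that vanishes at the ends of $\Theta$ and has Fisher information $\mathcal I_0$, every estimator of a smooth function $f(\theta)$ has average MSE at least $(\mathbb Ef')^2/(\mathbb E\mathcal I+\mathcal I_0)$. The squared-cosine prior has $\mathcal I_0\le40/\varepsilon^4$. The function $f(\theta)=1/(\sigma\theta)$ has $-f'\ge d/(\varepsilon(1+\varepsilon))$. Letting $\delta\to0$ in Lemma 5, we obtain

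$$V_0\ge(1-O(\varepsilon))\frac{d^3}{M'+40d/\varepsilon^2}. \tag{15}$$

Since $\beta\ge1$ and $\Gamma\ge\kappa$, the denominator is at most $(1+\varepsilon)(\beta n+\Gamma t)$ once $(n+t)/d$ is large.

It remains to choose the design. In the eigenvalue design, take $q$ so close to $\lambda^2$ that $\Gamma\le(1+\varepsilon)\kappa$. In the conductance design, take $L=1$ if $t=0$. Otherwise put $x=\min(\sqrt{\kappa t/n},1/\varepsilon)$ and choose $L$ with $b^{L-1}\le1+x<b^L$. Then
$$\beta n+\Gamma t\le(1+x)n+(1+1/x)\kappa t\le(1+\varepsilon)(\sqrt n+\sqrt{\kappa t})^2.$$
Only finitely many $L$ occur, so the required size of $d$ does not depend on $n$ or $t$. The graphs in Lemma 5 have $\langle d\rangle\le(1+2\varepsilon)d$. Rescaling $\varepsilon$ in Eq. 15 gives the following.

**Theorem 2.** *Let $\mathcal G$ be the conductance class with $1/\Phi\ge3$ an odd integer, or the eigenvalue class. For every $\varepsilon\in(0,1)$ there is $C_0$ such that the following holds whenever $d\ge C_0$ and $n+t\ge C_0d$. If a sampler keeps the budget $(n,t)$ on all graphs of $\mathcal G$ with $d\le\langle d\rangle\le2d$, then on one of these graphs*

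$$\mathrm{MSE}\ge(1-\varepsilon)\frac{\langle d\rangle^3}{(\sqrt n+\sqrt{\kappa t})^2}\quad\text{(conductance class)},$$

$$\mathrm{MSE}\ge(1-\varepsilon)\frac{\langle d\rangle^3}{n+\kappa t}\quad\text{(eigenvalue class)}.$$

For any other $\Phi<1/3$, apply the theorem to the subclass of conductance at least $1/(2s-1)$, where $s=\lfloor(1+\Phi)/(2\Phi)\rfloor$. This replaces $\kappa$ by $1/s^2=(1+O(\Phi))\kappa$.

Let $V^*$ be the infimum, over $(n,t)$-samplers, of the supremum of $\mathrm{MSE}/\langle d\rangle^3$ over the graphs of $\mathcal G$ with $d\le\langle d\rangle\le2d$. The two theorems combine as follows.

**Corollary 1.** *Fix $\mathcal G$, and let $d\to\infty$ and $(n+t)/d\to\infty$.*

*(a) For the conductance class with $1/\Phi\ge3$ odd, and $n=o(t)$,*
$$V^*=(1+o(1))\frac{(1+\Phi)^2}{4\Phi^2\,t}.$$

*(b) For the eigenvalue class, and $t=\Omega(n)$,*
$$V^*=\frac{1+o(1)}{n+(1-\lambda^2)t}.$$

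### 4.5. RN, RE, and RW Compared

We draw three consequences, each for the worst case and in the regime of the theorems.

**RE sampling.** When $t=o(n)$, Theorem 2 shows that no estimator improves the constant in $\langle d\rangle^3/n$. Theorem 1 reaches this constant within a factor $1+\varepsilon$, using $\varepsilon n$ crawl steps. The harmonic mean does not reach it, by the example in Section 2.1.

**RN sampling and restarts.** Theorem 2 allows free RN samples, while Theorem 1 uses none. Uniform restarts [2], as proposed in [15], therefore cannot close the worst-case gap between RW and RE. From one seed edge, a small relative root MSE $\delta$ takes $(1+o(1))\langle d\rangle/(\kappa\delta^2)$ crawl steps, with or without restarts.

**RW sampling.** The simple random walk is not optimal. Let $f(v)=1/d_v$ and $\bar f=f-p$. By the central limit theorem for reversible chains and the delta method, its harmonic mean has asymptotic variance $\langle d\rangle^4V_f/t$, where
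$$V_f=2\langle\bar f,(I-P)^{-1}\bar f\rangle_\pi-\operatorname{var}_\pi f=2\sup_g\big\{2\operatorname{cov}_\pi(f,g)-\mathcal E(g)/\tau\big\}-\operatorname{var}_\pi f.$$
On $G_\theta$, let $h$ equal $1$ on the stars, $0$ on the core and the decoy, and be harmonic elsewhere. Then $\mathcal E(h)/\tau=\sigma\theta\Gamma\le p\Gamma$. Also $\operatorname{cov}_\pi(f,h)\ge(1-o(1))p$ as $\Delta\to\infty$ and then $d\to\infty$. Taking $g=h/\Gamma$ and using $\operatorname{var}_\pi f\le p$ gives $V_f\ge(2/\Gamma-1-o(1))p$. Since $\Gamma$ can be arbitrarily close to $\kappa$, this variance can be at least $2-\kappa-o(1)$ times the minimax value $\langle d\rangle^3/(\kappa t)$.

## 5. Conclusions

The gap between RW and RE sampling that Lu and Wang observed cannot be removed, in the worst case, by a better crawler. For large average degree, and samples that are large compared with $\langle d\rangle$ but small compared with the graph, a crawl step is worth about $4\Phi^2$ RE nodes when only a small lower bound $\Phi$ on the conductance is known. It is worth $1-\lambda^2$ RE nodes when only the eigenvalue bound $\lambda$ is known. Both rates are capacities, and regrowing blocks attains both.

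The results have limits. The threshold $C_0$ depends on $\Phi$ or $\lambda$ and has not been optimized, and we make no claim about performance on measured networks. The hard graphs have two degree scales, so restarts may still help under a power-law assumption. Finally, for the conductance class, a factor of at most two remains between our bounds when $n$ and $\kappa t$ are comparable.
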